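\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lI}{\ell_{\mathrm{I}}}
\newcommand{\lII}{\ell_{\mathrm{II}}}
\newcommand{\uI}{\hbar_{\mathrm{I}}}
\newcommand{\uII}{\hbar_{\mathrm{II}}}
\newcommand{\lGK}{\ell_{\mathrm{GK}}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\cmin}{c_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
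\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Gain from Weights in Bounding the Union Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Alajaji and Takahara introduced two classes of lower bounds on $P(\bigcup_{i=1}^N A_i)$, indexed by a weight vector, and found numerically that suitable weights beat the Gallot-Kounias (GK) bound. We determine how much the weights can gain. For every $N$ and all positive weights, both classes are at most $9/8$ times the GK bound, and this constant is attained. One convex quadratic program gives weights that achieve, up to an arbitrarily small loss, $8/9$ of the supremum of the first class over positive weights. Approximating the supremum of either class over positive weights with any better constant is NP-hard. With weights of both signs, the first class is at most $9/8$ times the GK bound plus $4\max_i P(A_i)$. We also prove the two conjectures of Yang, Alajaji and Takahara that equal weights are optimal in their upper bounds.
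\end{abstract}

\section{Introduction}

Finding the best bounds on $P(\bigcup_{i=1}^N A_i)$ from given individual and pairwise probabilities is NP-hard in general \cite{Kaski}. One therefore works with smaller linear programs (LPs) \cite{PG,YAT1,BorosLee} or with analytical bounds. The latter include the de Caen (DC) bound \cite{DC}, its refinement by Kuai, Alajaji and Takahara (the KAT bound) \cite{KAT}, and the Gallot-Kounias (GK) bound \cite{Gallot,Kounias}. The GK bound is the best second moment bound obtainable from a linear combination of the indicators of the events, and it dominates the DC bound \cite{FLS,YAT}.

Yang, Alajaji and Takahara \cite{YAT} attached a weight $c_j$ to each event and derived two classes of lower bounds from $\{P(A_i)\}$ and $\{\sum_j c_jP(A_i\cap A_j)\}$. They call these NEW-I and NEW-II; we write $\lI(\bc)$ and $\lII(\bc)$. Equal weights give the KAT bound and the analytical bound of \cite{YAT1}, respectively. For general weights the bounds depend on solutions of knapsack problems, which makes them difficult to optimize. In \cite{YAT} the weights are chosen by clipping the GK vector, by a line search, or by random sampling. In the eight systems tested there, the improvement over the GK bound is always below $8\%$. It is natural to ask whether much larger gains are available for other systems or with better weights.

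The closest earlier result that we know concerns equal weights. Dembo showed that the KAT bound is at most $9/8$ times the DC bound (see \cite[Lemma 2.5]{Survey}), and hence at most $9/8$ times the GK bound. Feng and Li \cite{FL} gave a system in which the KAT bound does exceed the GK bound. The proof of Dembo's inequality goes term by term and rests on the fact that consecutive positive integers have ratio at most $2$. With weights, the integers are replaced by subset sums, whose consecutive ratios are unbounded, and the weighted form of his inequality is false. His inequality also fails for the second class, by an unbounded factor, even with equal weights (Systems I and II below).

We show that the constant $9/8$ nevertheless holds when the comparison is made with the GK bound $\lGK$. Let $\ell_+\le\lGK$ denote the GK bound restricted to non-negative coefficients. We prove that
\[
\ell_+\le\sup_{\bc>0}\lI(\bc)\le\tfrac98\,\ell_+
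\qquad\text{and}\qquad
\sup_{\bc>0}\lII(\bc)\le\tfrac98\,\lGK .
\]
The main observation is that a large gap between subset sums can occur only when the lighter events have a small total weight. The first pair of inequalities gives a polynomial-time rule for choosing the weights, with a guarantee arbitrarily close to $8/9$. By contrast, the clipped GK vector can lose a factor of order $\sqrt N$. We then show that $8/9$ is the exact threshold for approximating $\sup_{\bc>0}\lI(\bc)$ in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. The reduction uses the partition systems of Feige \cite{Feige}.

Section \ref{sec:quad} expresses the weighted bounds as expectations of quadratic functions and proves the main lemma. Section \ref{sec:main} contains the theorems, including the extension to weights of both signs and the two conjectures of \cite{YAT} on upper bounds. Section \ref{sec:ex} gives examples. The two longer proofs are in the appendices.

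\section{Weighted Bounds via Quadratic Functions}\label{sec:quad}

Let $[N]=\{1,\dots,N\}$, let $X_i$ be the indicator of $A_i$, and let $\bX=(X_1,\dots,X_N)^T$. Put $\alpha_i=P(A_i)$, $\amax=\max_i\alpha_i$ and $\Sigma_{ij}=P(A_i\cap A_j)$. For $\bc\in\R^N$ we write
\[
c(B)=\sum_{j\in B}c_j,\qquad S=\bc^T\bX,\qquad \gamma_i=\sum_jc_j\Sigma_{ij}=\E[X_iS].
\]
The set of vectors with strictly positive entries is $\R_+^N$. Suppose that
\begin{equation}\label{eq:adm}
c(B)\ne0\quad\text{for every non-empty } B\subseteq[N].
\end{equation}
The first class of bounds in \cite{YAT} is $\lI(\bc)=\sum_i\ell_i(\bc)$, where
\begin{equation}\label{eq:LP}
\ell_i(\bc)=\min\Big\{\sum_{B\ni i}\frac{c_ip_B}{c(B)}\ :\ \sum_{B\ni i}p_B=\alpha_i,\ \ \sum_{B\ni i}c(B)p_B=\gamma_i,\ \ p_B\ge0\Big\}.
\end{equation}
The true atom probabilities are feasible. Hence $\ell_i(\bc)\le\E[c_i/S;A_i]$, and summing over $i$ gives $\lI(\bc)\le P(\bigcup_iA_i)$.

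For the rest of this section let $\bc\in\R_+^N$. We call $(s_i,t_i)$ a \emph{gap for $i$} if $c_i\le s_i\le t_i$ and no sum $c(B)$ with $i\in B$ lies strictly between $s_i$ and $t_i$. Given a gap, let $\lambda_i(u)=(s_i+t_i-u)/(s_it_i)$. Since $1/u-\lambda_i(u)=(u-s_i)(u-t_i)/(us_it_i)$,
\begin{equation}\label{eq:chord}
\lambda_i(c(B))\le 1/c(B)\quad\text{whenever } i\in B .
\end{equation}
Given a gap for every $i$, define on $\{0,1\}^N$ the function
\begin{equation}\label{eq:q}
q(\bx)=\sum_ic_ix_i\lambda_i(\bc^T\bx)=\sum_ia_ix_i-\sum_{i<j}Q_{ij}x_ix_j .
\end{equation}
With $\rho_i=c_i/s_i$ and $\tau_i=c_i/t_i$, so that $0<\tau_i\le\rho_i\le1$, its coefficients are
\[
a_i=\rho_i+\tau_i-\rho_i\tau_i\in(0,1],\qquad Q_{ij}=\frac{c_ic_j}{s_it_i}+\frac{c_ic_j}{s_jt_j}.
\]
By \eqref{eq:chord}, $q\le1$ on $\{0,1\}^N$.

Among the sums $c(B)$ with $i\in B$, take $s_i$ to be the largest that is at most $\gamma_i/\alpha_i$, and $t_i$ the smallest that is at least $\gamma_i/\alpha_i$. (If $\alpha_i=0$, take $s_i=t_i=c_i$.) By \eqref{eq:chord}, every feasible point of \eqref{eq:LP} has value at least $\E[c_iX_i\lambda_i(S)]$, and a point supported on these two sums attains it. For these \emph{optimal gaps} we therefore have
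\begin{equation}\label{eq:Eq}
\ell_i(\bc)=\E[c_iX_i\lambda_i(S)],\qquad \lI(\bc)=\E\,q(\bX).
\end{equation}
This is the closed form given in \cite{YAT}.

The second class first sets aside some of the probability of $\bigcap_iA_i$. For $0\le\delta\le P(\bigcap_iA_i)$, the \emph{$\delta$-reduced system} is obtained by moving mass $\delta$ from $\bigcap_iA_i$ to the complement of the union. Its individual and pairwise probabilities are $\alpha_i-\delta$ and $\Sigma_{ij}-\delta$. Let $\lII(\bc,\delta)$ be $\delta$ plus the value of $\lI(\bc)$ for the reduced system. With $\cmin=\min_jc_j$, the second class of \cite{YAT} is
\[
\lII(\bc)=\lII\big(\bc,\tilde\delta(\bc)\big),\qquad
\tilde\delta(\bc)=\max_i\Big[\alpha_i-\sum_j\frac{c_j}{\cmin}P(A_i\setminus A_j)\Big]^+ .
\]
The formula in \cite{YAT} excludes $B=[N]$ when choosing $s_i$ and $t_i$. As $c([N])$ is the largest sum, that formula agrees with ours whenever it is defined. We put $\delta_0=\tilde\delta(\bone)$ and note that $\tilde\delta(\bc)\le\delta_0\le P(\bigcap_iA_i)$.

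\subsection{Relation to the Gallot-Kounias bound}

Let $F(\bw)=2\bw^T\balpha-\bw^T\bSigma\bw$. We use the variational form of the GK bound \cite{FLS} and its restriction to non-negative vectors:
\[
\lGK=\max_{\bw\in\R^N}F(\bw),\qquad \ell_+=\max_{\bw\ge0}F(\bw).
\]
Optimizing the scale of $\bw$ turns $F$ into the usual ratio $(\bw^T\balpha)^2/\bw^T\bSigma\bw$. Unit vectors show that $\amax\le\ell_+\le\lGK$. The quantity $\ell_+$ appears in \cite{YAT}; it is a capacity of the kind used in \cite{BPP}. Substituting $1/u\ge2-u$ in \eqref{eq:LP} gives
\begin{equation}\label{eq:lower}
\lI(\bc)\ge F(\bc)\qquad(\bc\in\R_+^N),
\end{equation}
which also follows from \cite[Remark 1]{YAT}.

\subsection{Relation to the Bonferroni bound}

Let $g(u)=u(3-u)/2$. The Bonferroni bound $\sum_i\alpha_i-\sum_{i<j}\Sigma_{ij}$ equals $\E\,g(\bone^T\bX)$. For every $\bz\in\R^N$,
\begin{equation}\label{eq:gF}
\E\,g(\bz^T\bX)=\tfrac98\,F\big(\tfrac23\bz\big).
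\end{equation}
The main lemma says that every function \eqref{eq:q} lies below a Bonferroni function with fractional coefficients.

\begin{lemma}\label{lem:key}
Let $\bc\in\R_+^N$ and choose any gap for each $i$. There is a vector $\bz$ with $\rho_i\tau_i\le z_i\le a_i$ for all $i$ such that
\[
q(\bx)\le g(\bz^T\bx)\quad\text{for all }\bx\in\{0,1\}^N .
\]
\end{lemma}

\begin{proof}
We construct $z_i\in[\rho_i\tau_i,a_i]$ and numbers $e_{ij}\ge0$, $i\ne j$, such that
\begin{align}
a_i+\sum_{j\ne i}e_{ij}&\le g(z_i),\label{eq:lin}\\
z_iz_j&\le Q_{ij}+e_{ij}+e_{ji}.\label{eq:pair}
\end{align}
This suffices. Indeed, $g(\bz^T\bx)=\sum_ig(z_i)x_i-\sum_{i<j}z_iz_jx_ix_j$ on $\{0,1\}^N$, so that
\[
g(\bz^T\bx)-q(\bx)\ge\sum_{i\neq j}e_{ij}x_i(1-x_j)\ge0 .
\]
Call $i$ \emph{narrow} if $t_i\le2s_i$, and \emph{wide} otherwise.

\emph{Narrow indices.} The function $g$ maps $[0,1]$ increasingly onto itself. Define $z_i\in[0,1]$ by $g(z_i)=a_i$, and put $e_{ij}=0$ for all $j$. Then \eqref{eq:lin} holds, and $z_i\le g(z_i)=a_i$. Also $z_i\ge\rho_i\tau_i$, because
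\[
1-g(\rho_i\tau_i)=(1-\rho_i\tau_i)(1-\rho_i\tau_i/2)\ge(1-\rho_i)(1-\tau_i)=1-a_i .
\]
We claim that
\begin{equation}\label{eq:narrow}
z_i^2\le2\rho_i\tau_i .
\end{equation}
This is clear if $2\rho_i\tau_i\ge1$. Otherwise, note that $\tau_i\le\rho_i\le2\tau_i$ implies $(\rho_i+\tau_i)^2\le\frac92\rho_i\tau_i$. Hence $g(\sqrt{2\rho_i\tau_i})=\frac32\sqrt{2\rho_i\tau_i}-\rho_i\tau_i\ge a_i$, which gives \eqref{eq:narrow}.

\emph{Wide indices.} Let $L_i=\{j:c_j\le s_i\}$, a set containing $i$. Start from $\{i\}$ and add the other elements of $L_i$ one at a time. If the current sum is at most $s_i$, then the next is at most $2s_i<t_i$, and so again at most $s_i$ by the definition of a gap. If $j\notin L_i$, then $c_i+c_j$ exceeds $s_i$ and cannot lie in the gap. Thus
\begin{equation}\label{eq:wide}
c(L_i)\le s_i,\qquad c_i+c_j\ge t_i\quad(j\notin L_i).
\end{equation}
Put $z_i=\rho_i$, which lies in $[\rho_i\tau_i,a_i]$. Put $e_{ij}=(c_j/s_i)(\rho_i/2-\tau_i)>0$ for $j\in L_i\setminus\{i\}$, and $e_{ij}=0$ for $j\notin L_i$. By \eqref{eq:wide},
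\[
\sum_{j\ne i}e_{ij}\le(1-\rho_i)(\rho_i/2-\tau_i)=g(\rho_i)-a_i ,
\]
so \eqref{eq:lin} holds.

\emph{Pairs.} If $i$ is narrow, or if $i$ is wide and $j\in L_i$, then
\begin{equation}\label{eq:half}
\frac{c_ic_j}{s_it_i}+e_{ij}\ge\frac{c_j}{2c_i}\,z_i^2 .
\end{equation}
In the first case this is \eqref{eq:narrow}, and in the second it is an equality. When \eqref{eq:half} holds for both $(i,j)$ and $(j,i)$, adding the two inequalities and using the arithmetic-geometric mean inequality gives \eqref{eq:pair}. Otherwise we may assume by symmetry that $i$ is wide and $j\notin L_i$. Apply \eqref{eq:chord} to the index $j$ and the set $\{i,j\}$, and then use \eqref{eq:wide}:
\[
a_j-\frac{c_ic_j}{s_jt_j}=c_j\lambda_j(c_i+c_j)\le\frac{c_j}{c_i+c_j}\le\frac{c_j}{t_i}.
\]
Since $z_j\le a_j$ and $z_i=\rho_i\le1$, it follows that
\[
z_iz_j\le\rho_i\Big(\frac{c_j}{t_i}+\frac{c_ic_j}{s_jt_j}\Big)\le Q_{ij}.\qedhere
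\]
\end{proof}

\section{Limits on the Gain from Weights}\label{sec:main}

\subsection{Lower bounds when the weights are positive}

Write $\lI^*$ and $\lII^*$ for the suprema of $\lI(\bc)$ and $\lII(\bc)$ over $\bc\in\R_+^N$.

\begin{theorem}\label{thm:main}
For every system of events, every $\bc\in\R_+^N$ and every $\delta\in[0,\delta_0]$,
\[
\lI(\bc)\le\tfrac98\,\ell_+\qquad\text{and}\qquad \lII(\bc,\delta)\le\tfrac98\,\lGK .
\]
In particular, $\lI^*$ and $\lII^*$ are at most $\frac98\lGK$. The constant $9/8$ is attained in each of these inequalities.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:Eq}, Lemma \ref{lem:key} and \eqref{eq:gF}, since $\bz\ge0$. It also gives the second when $\delta=0$.

Let $0<\delta\le\delta_0$. Let $q$ be defined by the optimal gaps of the $\delta$-reduced system, let $\bz$ be given by Lemma \ref{lem:key}, and put $\kappa=1-q(\bone)\ge0$. Since $q$ vanishes at the origin,
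\[
\lII(\bc,\delta)=\E\,q(\bX)+\kappa\delta ,
\]
where the expectation refers to the original system. Let $m$ be an index attaining the maximum in the definition of $\delta_0$, so that $\delta_0=\E[X_m(1-\sum_j(1-X_j))]$. Then $\lII(\bc,\delta)\le\E\,\tilde q(\bX)$, where
\[
\tilde q(\bx)=q(\bx)+\kappa x_m\Big(1-\sum_j(1-x_j)\Big).
\]
Define $\bz'$ by changing the $m$-th entry of $\bz$ so that the entries sum to $2$. By \eqref{eq:gF}, it is enough to show that $\tilde q(\bx)\le g(\bz'^T\bx)$ on $\{0,1\}^N$. If $x_m=0$, this is Lemma \ref{lem:key}.

On the face $x_m=1$, put $\by=\bone-\bx$. There $\tilde q$ differs from $q$ by an affine function, and $\tilde q(\bone)=1$. Hence
\[
\tilde q(\bx)=1-\sum_{i\ne m}\beta_iy_i-\sum_{i<j}Q_{ij}y_iy_j
\]
for some numbers $\beta_i$. At a point with exactly one zero coordinate we have $\tilde q=q\le1$, so every $\beta_i\ge0$. Let $D=\bz^T\by$. Applying Lemma \ref{lem:key} at the point $\by$ and using $a_i\ge z_i$, we get
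\[
\tilde q(\bx)\le1+q(\by)-\sum_ia_iy_i\le1+g(D)-D=g(2-D).
\]
Since $y_m=0$, we have $2-D=\bz'^T\bx$, as required. Equality is attained by System I in Section \ref{sec:ex}.
\end{proof}

\begin{remark}[Optimization over subsets]
Bounds of this type are often improved by discarding some of the events \cite{Hoppe}. Discarding events cannot increase $\ell_+$ or $\lGK$. Theorem \ref{thm:main} therefore still applies when the subset and the weights are optimized together.
\end{remark}

\begin{corollary}[Choice of weights]\label{cor:qp}
Let $\bw^*$ maximize $F$ over $\bw\ge0$. For $0<\varepsilon<1$ put $\bc^\varepsilon=(1-\varepsilon)\bw^*+\varepsilon\bone/N$. Then
\[
\ell_+\le\lI^*\le\tfrac98\,\ell_+\qquad\text{and}\qquad\lI(\bc^\varepsilon)\ge\tfrac89(1-\varepsilon)\,\lI^* .
\]
If $\bc^\varepsilon$ is instead computed from the $\delta_0$-reduced system, then $\lII(\bc^\varepsilon,\delta_0)\ge\frac89(1-\varepsilon)\lII^*$.
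\end{corollary}

\begin{proof}
The function $F$ is concave, and $F(\bone/N)\ge0$ because $0\le\bone^T\bX/N\le1$. By \eqref{eq:lower}, $\lI(\bc^\varepsilon)\ge(1-\varepsilon)\ell_+$. Together with Theorem \ref{thm:main}, this gives the displayed inequalities.

Next, let $\delta\le\delta_0$. Adding $\delta_0-\delta$ to $p_{[N]}$ turns a feasible point of \eqref{eq:LP} for the $\delta_0$-reduced system into one for the $\delta$-reduced system. Doing so for all $i$ adds $\delta_0-\delta$ to the total objective. Thus $\lII(\bc,\delta)\le\lII(\bc,\delta_0)$ for every $\bc\in\R_+^N$. The last assertion now follows by applying the first part to the $\delta_0$-reduced system.
\end{proof}

Finding $\bw^*$ is a convex quadratic program, which is solvable in polynomial time for rational data \cite{KTK}. Like the GK vector, $\bw^*$ is computed from all the pairwise probabilities.

\subsection{Complexity of optimizing the weights}

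The constant in Corollary \ref{cor:qp} cannot be improved by any efficient method, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1/9$. Given an explicitly listed finite probability space with rational probabilities, and events $A_1,\dots,A_N$ in it, it is NP-hard to distinguish between
\[
\lI^*=\lII^*=1\qquad\text{and}\qquad\lI^*=\lII^*\le\tfrac89+\varepsilon .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

Thus $\ell_+$ is a polynomial-time computable number in $[\frac89\lI^*,\lI^*]$. For any constant $\theta>8/9$, no polynomial-time algorithm always returns a number in $[\theta\lI^*,\lI^*]$ unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Lower bounds when the weights have both signs}

The first class is defined for every $\bc$ satisfying \eqref{eq:adm}. Negative weights can beat all positive ones (System V). However, the relative advantage beyond $9/8$ vanishes when the individual events are small compared with the bound.

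\begin{theorem}\label{thm:signed}
For every $\bc\in\R^N$ satisfying \eqref{eq:adm},
\[
\lI(\bc)\le\tfrac98\,\lGK+4\amax\qquad\text{and}\qquad
\lI(\bc)\le\tfrac98\,\ell_++4\sqrt{\amax\,\ell_+}\le\tfrac{41}8\,\ell_+ .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:signed}.
\end{proof}

\subsection{Upper bounds}

Let $N\ge2$, $\bc\in\R_+^N$ and $C=c([N])$. The upper bounds in \cite[Corollaries 1 and 2]{YAT} are
\begin{align*}
\uI(\bc)&=\Big(\frac1{\cmin}+\frac1C\Big)\bc^T\balpha-\frac{\bc^T\bSigma\bc}{\cmin C},\\
\uII(\bc)&=\min_i\frac{\gamma_i-\cmin\alpha_i}{C-\cmin}+\Big(\frac1{\cmin}+\frac1{C-\cmin}\Big)\bc^T\balpha-\frac{\bc^T\bSigma\bc}{\cmin(C-\cmin)} .
\end{align*}
It is conjectured there, on numerical evidence, that equal weights minimize each of them.

\begin{theorem}\label{thm:upper}
For $N\ge2$ and all $\bc\in\R_+^N$, we have $\uI(\bc)\ge\uI(\bone)$ and $\uII(\bc)\ge\uII(\bone)$.
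\end{theorem}

\begin{proof}
Both bounds are invariant under scaling, so let $\cmin=1$. Put $T=C-S$. Then $\uI(\bc)=\E h$ and $\uII(\bc)=\min_i\E h_i$, where
\[
h=\frac{S(T+1)}{S+T},\qquad h_i=\frac{ST+X_i(S-1)}{S+T-1}.
\]
These functions vanish outside the union. On the union,
\[
h=1+\frac{(S-1)T}{S+T},\qquad
h_i=1+\frac{(S-1)(T-1+X_i)}{S+T-1}.
\]
Each has the form $1+uv/(u+v+b)$ with $u,v\ge0$ and $b\in\{0,1\}$, which is non-decreasing in $u$ and $v$. At a point lying in exactly $d\ge1$ events we have $S\ge d$ and $T\ge N-d$, with equality when $\bc=\bone$. So $\bc=\bone$ minimizes $h$ and every $h_i$ pointwise.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{System I: the constant $9/8$.}
Let $N=2$, and give each of the three atoms of the union probability $1/3$. Then $\ell_+=\lGK=F(\frac23\bone)=8/9$. Each LP \eqref{eq:LP} has only one feasible point, so $\lI(\bc)=\lII(\bc)=1$ for all positive $\bc$. For $\bc=(1,M)^T$, the weighted DC bound $\sum_ic_i\alpha_i^2/\gamma_i$ of \cite{YAT} tends to $2/3$ as $M\to\infty$. Thus Dembo's inequality fails when the same unequal weights are used on both sides.

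\paragraph{System II: $\ell_+$ does not control the second class.}
Let $K,D_1,\dots,D_n$ be disjoint sets of probability $p$, and take the events $K$ and $K\cup D_1,\dots,K\cup D_n$. Here $\delta_0=p$ and the reduced events are disjoint, so $\lII(\bone)=(n+1)p$. If $\bw\ge0$ has sum $W$, then $F(\bw)\le4pW-pW^2\le4p$. Hence $\ell_+$, and with it the DC bound, is at most $4p$.

\paragraph{System III: pairwise information can give much more.}
Let $K,L,M,D_1,\dots,D_n$ be disjoint sets of probability $p$. Take the events $G=K\cup L$, $H=L\cup M$ and $A_i=K\cup D_i$. In any system with the same individual and pairwise probabilities, $A_i$ is disjoint from $H$ up to a null set. Comparing probabilities gives $A_i\cap G=G\setminus H$, and then $A_i\cap A_j=G\setminus H$ for $i\ne j$, again up to null sets. So these data force the union probability to be $(n+3)p$. On the other hand, if $f$ is twice the indicator of $K\cup M$, then $\E[f\bX]=\balpha$, and
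\[
F(\bw)=\E\big[2f\,\bw^T\bX-(\bw^T\bX)^2\big]\le\E f^2=8p .
\]
By Theorem \ref{thm:main}, no positive weights take either class above $9p$. The limit $9/8$ is therefore a property of the two classes and does not hold for all bounds based on pairwise probabilities.

\paragraph{System IV: clipping the GK vector.}
The rule tested in \cite{YAT} replaces each entry $\tilde c_i$ of the GK vector $\tilde{\bc}=\bSigma^{-1}\balpha$ by $\max(\tilde c_i,\varepsilon)$, for a small $\varepsilon>0$. Let $m\ge1$, $n=m(m+3)$ and $p=1/(n(m+2))$. Take $N=2n+1$ events $A_1,\dots,A_n,G_1,\dots,G_n,H$. For each $i$ modulo $n$ there are three atoms:
\begin{itemize}
\item one of mass $mp$, lying only in $A_i$;
\item one of mass $p$, lying exactly in $A_i,A_{i+1},G_i$;
\item one of mass $p$, lying exactly in $A_i,H,G_1,\dots,G_n$.
\end{itemize}
The weights $1$ on each $A_i$, $-1$ on each $G_i$ and $n$ on $H$ are the unique weights with $S\equiv1$, so they form the GK vector. After clipping, the event $A_i$ has $\alpha_i=(m+3)p$ and $\gamma_i\ge\alpha_i+np=(m+1)\alpha_i$. Since $m+1$ is the weight of a set containing $i$, we get $s_i\ge m+1$ and $\ell_i\le\alpha_i/s_i\le2p$. The other terms total at most $P(H\cup\bigcup_iG_i)=2np$. The clipped weights thus give at most $4/(m+2)=O(N^{-1/2})$. In contrast, the first two moments of the number of $A_i$ that occur give
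\[
\ell_+\ge\frac{(m+3)^2}{m+5}\,np\ge\frac{m+1}{m+2},
\]
so the weights of Corollary \ref{cor:qp} are almost exact for large $m$.

\paragraph{System V: a useful negative weight.}
Let $N=4$, with mass $1/4$ on each of the atoms indexed by $\{1\}$, $\{2\}$, $\{3\}$ and $\{1,2,3,4\}$. For $\bw=(\frac12,\frac12,\frac12,0)^T$ we have $\bSigma\bw\ge\balpha$, with equality on the support of $\bw$. Hence $\ell_+=F(\bw)=3/4$ and $\lI^*\le27/32$. For $\bc=(1,1,1,-t)^T$ with $0<t<1$,
\[
\lI(\bc)=\frac34\Big(\frac1{2-t}+\frac12\Big)-\frac{t}{4(3-t)}\longrightarrow1\qquad(t\uparrow1).
\]
So the second inequality of Theorem \ref{thm:signed} needs an error term.

\section{Conclusion}

With positive weights, the two classes of lower bounds in \cite{YAT} improve on the GK bound by at most $12.5\%$, and the two classes of upper bounds gain nothing over equal weights. For the first class with positive weights, a convex quadratic program attains the best approximation constant possible in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. For weights of both signs we have not determined the sharp constant. In particular, we do not know whether the term $4\amax$ in Theorem \ref{thm:signed} can be removed.

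\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We need a second comparison for $q$. It confines any gain over the second moment bound to a sparse set of pairs.

\begin{lemma}\label{lem:sparse}
Let $\bc\in\R_+^N$. There are $\bw\in\R_+^N$ and a set $\mathcal E$ of ordered pairs of indices such that $\sum_{j:(i,j)\in\mathcal E}w_j\le1$ for every $i$, and
\begin{equation}\label{eq:sparse}
\lI(\bc)\le\E\Big[2\sum_iw_iX_i-\sum_{(i,j)\notin\mathcal E}w_iw_jX_iX_j\Big].
\end{equation}
\end{lemma}

\begin{proof}
Take the optimal gaps, and choose sets $B_i\ni i$ with $c(B_i)=s_i$. Put $w_i=a_i/2$ and
\[
\mathcal E=\{(i,j):\ s_i=s_j,\ i\in B_j,\ j\in B_i\}.
\]
This set is symmetric and contains the diagonal. Since $w_j\le c_j/s_j$, we have $\sum_{j:(i,j)\in\mathcal E}w_j\le c(B_i)/s_i=1$.

By \eqref{eq:q} and \eqref{eq:Eq}, it remains to show that $a_ia_j\le2Q_{ij}$ for $(i,j)\notin\mathcal E$. By symmetry we may assume that either $s_i<s_j$, or $s_i=s_j$ and $i\notin B_j$. In both cases $c(B_j\cup\{i\})>s_i$, and hence $t_i\le c(B_j\cup\{i\})\le s_j+c_i$. So $u=\min(t_i,s_j)$ satisfies $t_i-c_i\le u$ and $s_i\le u\le s_j\le t_j$. Now
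\[
2s_iu+2s_jt_j-(s_i+u)(s_j+t_j)=(s_j-s_i)(t_j-u)+(s_j-u)(t_j-s_i)\ge0 .
\]
Using $a_i=c_i(s_i+t_i-c_i)/(s_it_i)$ and $u\le t_i$, we obtain
\[
a_ia_j\le c_ic_j\frac{(s_i+u)(s_j+t_j)}{s_it_is_jt_j}\le c_ic_j\frac{2s_it_i+2s_jt_j}{s_it_is_jt_j}=2Q_{ij}.\qedhere
\]
\end{proof}

An instance of Label Cover consists of a bipartite graph with sides $U,V$ and no isolated vertices, finite alphabets $\Lambda,\Gamma$, and a map $\pi_{uv}:\Gamma\to\Lambda$ for each edge $uv$. A labelling $f$, with $f(U)\subseteq\Lambda$ and $f(V)\subseteq\Gamma$, satisfies the edge $uv$ if $\pi_{uv}(f(v))=f(u)$. We use the following consequence of the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}. \emph{For every $\eta>0$ there are alphabets $\Lambda,\Gamma$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $\eta$ of them.}

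\paragraph{Construction.}
Fix an integer $k\ge2$, and then $\eta>0$, such that
\begin{equation}\label{eq:param}
\tfrac12\big(\tfrac43+\tfrac1k\big)^2+9k^4\eta\le\tfrac89+\varepsilon .
\end{equation}
Choose $u\in U$ with probability proportional to its degree, and choose independent uniform neighbours $v_1,\dots,v_k$ of $u$. Write $\bv=(u,v_1,\dots,v_k)$. Independently, choose a uniform map $y:\Lambda\to[k]$ and a uniform $\xi\in\{0,1,2\}$. For each $i=(v,r,\sigma,b)\in V\times[k]\times\Gamma\times\{1,2\}$, define
\[
A_i=\{v_r=v,\ \ y(\pi_{uv}(\sigma))=r,\ \ \xi\ne b\}.
\]
The map $y$ is Feige's partition system for maximum coverage \cite{Feige}, and $\xi$ supplies a copy of System I. The space has at most $3|U||V|^kk^{|\Lambda|}$ points, so the construction takes polynomial time. The events indexed by $(v,1,\sigma,b)$ and $(v,2,\sigma,b)$ are disjoint. Hence $\delta_0=0$, and $\lII(\bc)=\lI(\bc)$ for all positive $\bc$.

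\paragraph{Satisfiable instances.}
Suppose that $f$ satisfies all edges. Let $I$ be the set of indices of the form $(v,r,f(v),b)$, and let $Z=\sum_{i\in I}X_i$. Such an event occurs exactly when $r=y(f(u))$, $v=v_r$ and $b\neq\xi$. Thus $Z\in\{1,2\}$ and $g(Z)=1$ everywhere. Give weight $1$ to the indices in $I$ and weight $\zeta\in(0,1/N)$ to the others. For $i\in I$ the pair $(1+N\zeta,2)$ is a gap, and for all $i$ we have $\ell_i(\bc)\ge0$. By \eqref{eq:LP} and \eqref{eq:chord},
\[
\lI(\bc)\ge\sum_{i\in I}\frac{(3+N\zeta)\alpha_i-\gamma_i}{2(1+N\zeta)}\longrightarrow\E\,g(Z)=1\qquad(\zeta\downarrow0).
\]
So $\lI^*=1$.

\paragraph{Instances of value at most $\eta$.}
Fix $\bc\in\R_+^N$, and take $\bw$ and $\mathcal E$ from Lemma \ref{lem:sparse}. Let $h(\bv)$ be the conditional expectation, given $\bv$, of the bracket in \eqref{eq:sparse}. Given $\bv$, only the indices $(v_r,r,\sigma,b)$ contribute; call these \emph{active}. Put
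\[
m_r=\frac1k\sum_{\sigma,b}w_{(v_r,r,\sigma,b)},\qquad m=\sum_{r=1}^km_r .
\]
Say that active indices $i=(v_r,r,\sigma,b)$ and $j=(v_{r'},r',\sigma',b')$ \emph{clash} if $r\ne r'$ and $\pi_{uv_r}(\sigma)=\pi_{uv_{r'}}(\sigma')$. Let $\chi(\bv)=k^{-2}\sum w_iw_j$, summed over ordered clashing pairs.

An active event has conditional probability $2/(3k)$. If active indices $i$ and $j$ do not clash, then $P(A_i\cap A_j\mid\bv)\ge\theta_{ij}/k^2$, where $\theta_{ij}=2/3$ if $b=b'$ and $\theta_{ij}=1/3$ otherwise. For any set $J$ of active indices, let $W_b$ be the sum of the $w_i$ over its members with last coordinate $b$. Then
\begin{gather*}
\sum_{i,j\in J}\theta_{ij}w_iw_j=\tfrac12(W_1+W_2)^2+\tfrac16(W_1-W_2)^2\ge\tfrac12(W_1+W_2)^2,\\
\sum_{i,j\in J:\ (i,j)\in\mathcal E}w_iw_j\le W_1+W_2 .
\end{gather*}
Taking $J$ to be the set of all active indices gives
\begin{equation}\label{eq:light}
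h(\bv)\le\tfrac43m-\tfrac12m^2+\tfrac1km+\chi(\bv)\le\tfrac12\big(\tfrac43+\tfrac1k\big)^2+\chi(\bv).
\end{equation}
Alternatively, keep only the pairs with $r=r'$, which never clash, and apply the same two estimates for each $r$. Since $\frac43+\frac1k\le2$, this gives
\[
h(\bv)\le\sum_r\big(2m_r-\tfrac12m_r^2\big)=2k-\tfrac12\sum_r(m_r-2)^2 .
\]
In particular, $h(\bv)\le0$ if some $m_r>3k$.

To bound $\chi$, choose random maps $f_1,\dots,f_k:V\to\Gamma$, independent of each other and of $\bv$, with $f_r(v)=\sigma$ having probability proportional to $w_{(v,r,\sigma,1)}+w_{(v,r,\sigma,2)}$. For $r\ne r'$, let $p_{rr'}(\bv)$ be the probability, over these maps, that
\begin{equation}\label{eq:agree}
\pi_{uv_r}(f_r(v_r))=\pi_{uv_{r'}}(f_{r'}(v_{r'})).
\end{equation}
Then $\chi(\bv)=\sum_{r\ne r'}m_rm_{r'}p_{rr'}(\bv)$. Using \eqref{eq:light} when all $m_r\le3k$, and $h(\bv)\le0$ otherwise, we obtain for every $\bv$
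\begin{equation}\label{eq:hfinal}
h(\bv)\le\tfrac12\big(\tfrac43+\tfrac1k\big)^2+9k^2\sum_{r\ne r'}p_{rr'}(\bv).
\end{equation}
Now fix $f_r$ and $f_{r'}$. Label $V$ by $f_r$, and label each $u\in U$ by $\pi_{uv'}(f_{r'}(v'))$ for a uniform neighbour $v'$ of $u$. Since $uv_r$ is a uniform edge, the expected fraction of satisfied edges equals the probability of \eqref{eq:agree} over $\bv$. This probability is therefore at most $\eta$, and so $\E\,p_{rr'}(\bv)\le\eta$. Taking expectations in \eqref{eq:hfinal} and using \eqref{eq:param} gives $\lI(\bc)\le\frac89+\varepsilon$. As $\bc$ was arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:signed}}\label{app:signed}

Let $C_+$ be the sum of the positive weights, and $C_-$ the sum of the absolute values of the negative weights. We have $\lI(-\bc)=\lI(\bc)$, and $C_+\ne C_-$ by \eqref{eq:adm}. In view of Theorem \ref{thm:main}, we may assume that $C_+>C_->0$. Let $H=\{j:c_j>C_-\}$, and note that no weight equals $C_-$. Put
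\[
Y_-=\frac1{C_-}\sum_{i:\,c_i<0}|c_i|X_i,\qquad Y_+=\frac1{C_+}\sum_{i:\,0<c_i<C_-}c_iX_i .
\]
Both variables lie in $[0,1]$ and have mean at most $\amax$.

By LP duality for \eqref{eq:LP}, there are affine functions $\psi_i$ with $\psi_i(c(B))\le c_i/c(B)$ for all $B\ni i$ and $\ell_i(\bc)=\E[X_i\psi_i(S)]$. Then $\Psi=\sum_iX_i\psi_i(S)$ satisfies $\Psi\le1$ and $\E\Psi=\lI(\bc)$.

\paragraph{Indices outside $H$.}
If $c_i<0$, the smallest and largest sums containing $i$ are $-C_-$ and $C_++c_i>0$. The function $\psi_i$ is at most $|c_i|/C_-$ at the first and is negative at the second. It is therefore at most $|c_i|/C_-$ between them. If $0<c_i<C_-$, the extreme sums are $c_i-C_-<0$ and $C_+$, and in the same way $\psi_i\le c_i/C_+$ between them. Hence
\begin{equation}\label{eq:outside}
\sum_{i\notin H}X_i\psi_i(S)\le Y_-+Y_+ .
\end{equation}

\paragraph{Indices in $H$.}
For $j\in H$, all sums containing $j$ are positive. The argument for \eqref{eq:Eq} shows that we may take $\psi_j=c_j\lambda_j$, where $0<s_j\le t_j$ and no sum containing $j$ lies strictly between $s_j$ and $t_j$. Call $j$ \emph{steep} if $s_j<c_j$. In that case $t_j\le c_j$, since $c_j$ is itself such a sum.

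Put $(\hat s_j,\hat t_j)=(c_j,c_j)$ if $j$ is steep, and $(\hat s_j,\hat t_j)=(s_j,t_j)$ otherwise. These are gaps for the positive vector $(c_j)_{j\in H}$. Let $\hat\lambda_j$ and $\hat q$ be the corresponding functions, let $(z_j)_{j\in H}$ be given by Lemma \ref{lem:key}, and put $Z=\sum_{j\in H}z_jX_j$. (If $H$ is empty, $Z=0$.) For steep $j$ the lemma forces $z_j=1$. Moreover $\lambda_j\le\hat\lambda_j$ on $[c_j,\infty)$, because $\lambda_j(c_j)\le1/c_j=\hat\lambda_j(c_j)$ and the slope of $\lambda_j$ is at most $-1/c_j^2$.

We claim that, pointwise,
\begin{equation}\label{eq:signed}
\Psi\le g(Z)+Y_-Z+Y_-+Y_+ .
\end{equation}
Suppose first that $X_j=1$ and $S<c_j$ for some steep $j$. Then no other event indexed by $H$ occurs, since each has weight above $C_-$. So $Z=1$, and \eqref{eq:signed} follows from $\Psi\le1=g(1)$. Otherwise $X_j\lambda_j(S)\le X_j\hat\lambda_j(S)$ for every $j\in H$. Since $S\ge\sum_{j\in H}c_jX_j-C_-Y_-$,
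\[
\sum_{j\in H}X_j\psi_j(S)\le\hat q\big((X_j)_{j\in H}\big)+Y_-\sum_{j\in H}\frac{C_-c_j}{\hat s_j\hat t_j}X_j\le g(Z)+Y_-Z .
\]
The last step uses Lemma \ref{lem:key}, including its bound $z_j\ge c_j^2/(\hat s_j\hat t_j)$, together with $C_-<c_j$. Adding \eqref{eq:outside} proves \eqref{eq:signed}.

\paragraph{The two estimates.}
Since $0\le Y_-\le1$,
\[
g(Z-Y_-)=g(Z)+Y_-Z-\tfrac32Y_--\tfrac12Y_-^2\ge g(Z)+Y_-Z-2Y_- .
\]
Hence $\Psi\le g(Z-Y_-)+3Y_-+Y_+$. As $Z-Y_-$ is a linear combination of the $X_i$, identity \eqref{eq:gF} gives $\lI(\bc)\le\frac98\lGK+4\amax$.

For the second estimate, let $\nu=(\E Z^2)^{1/2}$. The coefficients of $Z$ are non-negative, so $\E Z\le\nu\sqrt{\ell_+}$. The Cauchy-Schwarz inequality gives $\E[Y_-Z]\le\nu\sqrt{\amax}$. Taking expectations in \eqref{eq:signed} and maximizing over $\nu$,
\[
\lI(\bc)\le\Big(\tfrac32\sqrt{\ell_+}+\sqrt{\amax}\Big)\nu-\tfrac12\nu^2+2\amax
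\le\tfrac98\,\ell_++\tfrac32\sqrt{\amax\,\ell_+}+\tfrac52\,\amax .
\]
The remaining inequalities of the theorem follow from $\amax\le\ell_+$. \qed

\end{document}
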